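# Finite-time stabilization of generic quantum systems under perfect continuous measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether measurement feedback can bring an $n$-level quantum system exactly to a target eigenstate. The system has one control field and is monitored through one non-demolition observable with unit efficiency. Its initial state is pure and known. We assume spectral non-degeneracy and an explicit commutator condition, both of which hold generically for every connected coupling graph. We prove that there is a continuous, time-invariant state feedback of arbitrarily small amplitude under which every pure state reaches the target in finite time almost surely and stays there. The closed loop has unique solutions, the target is stable in probability, and the mean settling time is continuous. No closed quantum system admits such a feedback. The proof uses stopping times of the measurement record to turn the back-action into additional control directions. We also show that unit efficiency and purity are necessary, and that the commutator condition cannot be omitted.

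## 1. Introduction

State preparation is a basic step in quantum information processing, and most feedback laws complete it only as time tends to infinity. Kuang, Guan and Dong [1] asked for more. They sought a continuous state feedback that reaches the target exactly from every initial state, with unique solutions and a continuous settling time. They proposed a fractional-power law for a closed two-level system, and named high-dimensional systems and systems with measurement feedback as future problems. A related law for closed ladders with $n-1$ controls was proposed in [2]. Exact preparation by discrete-time dissipative circuits was studied in [3].

For closed systems this goal meets serious obstacles. A feedback with all these properties would contract the projective state space to a point, which is impossible (compare [4]). For a ladder with one control there is also a local obstacle: a quadratic term of fixed sign prevents fast arrival from some states arbitrarily close to the target (see [5] and Proposition 12). Moreover, the law of [1] itself fails to reach the target from an open set of states, as Example 2 shows.

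Continuous measurement is known to remove the topological obstacle to *asymptotic* stabilization. Global asymptotic stabilization was obtained by switching feedback in [6] and by continuous feedback in [7]. Exponential stabilization was obtained in [8,9]; see [10] for a recent review. For a monitored spin-1/2 system, [11] treats practical finite-time convergence in mean square. We know of no earlier result giving exact arrival under a bounded continuous feedback in this setting. The difficulty is that one bounded input must make a diffusion in dimension $2n-2$ hit a point, while it can neither cancel nor anticipate the noise.

Several ideas from classical control enter our proof. The stability criterion is an integral form of the Lyapunov criteria in [12,13]. The local model is a nilpotent approximation [14], and we enlarge its set of available directions in the spirit of Lie saturation [15]. Prescribing a stochastic integral by a hitting time goes back at least to [16]. The passage to a state feedback borrows from patchy feedback [17] and from the approximation of Bellman equations by switching systems [18].

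Our main result is Theorem 9. Under the generic assumptions (A1) and (A2) below, it gives global finite-time stabilization of pure states in every dimension, with one control and perfect detection. The mechanism is Lemma 4. A short excursion, ended when the record has moved by a prescribed amount, produces a displacement of either sign that dominates the quadratic drift. Propositions 11 and 12 describe the limits of the result. The feedback is obtained by a fixed-point and approximation argument, not by a closed formula.

Section 2 gives the model and a stability criterion. Section 3 constructs the controller, and Section 4 proves finite-time stability. Section 5 contains examples and obstructions, and Section 6 concludes.

**Notation.** The standard basis of $\mathbb C^n$, $n\ge2$, is $e_0,\dots,e_{n-1}$. The manifold of pure states (rank-one projectors) is $M$, the target is $p=e_0e_0^*$, and $\Omega=M\setminus\{p\}$. A polynomial on $M$ is a real polynomial in the real and imaginary parts of the matrix entries. Positive constants $C,c$ may change from line to line.

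## 2. Finite-time stability of measured quantum systems

### 2.1 Model and basic concepts

Let $H_0=\operatorname{diag}(\omega_j)$ and $L=\operatorname{diag}(l_j)$ be real, and let $H_1$ be Hermitian. With detection efficiency $\eta\in(0,1]$, the conditional state and the measurement record obey

$$
\begin{aligned}
d\rho&=\Big(-i[H_0+uH_1,\rho]+L\rho L-\tfrac12(L^2\rho+\rho L^2)\Big)dt+\sqrt\eta\,\sigma(\rho)\,dW,\\
dY&=2\sqrt\eta\operatorname{tr}(L\rho)\,dt+dW,
\end{aligned}\tag{1}
$$

where $\sigma(\rho)=L\rho+\rho L-2\operatorname{tr}(L\rho)\rho$. Controls are bounded and progressively measurable on some filtered space carrying the Wiener process $W$. Adding scalars to $H_0$ and $L$ does not change the state equation, so we take $\omega_0=l_0=0$.

Except in Proposition 11, $\eta=1$ and $\rho_0\in M$. Then $\rho=\varphi\varphi^*/|\varphi|^2$, where, in Stratonovich form,

$$
d\varphi=(A+uB)\varphi\,dt+L\varphi\circ dY,\qquad A=-iH_0-L^2,\quad B=-iH_1. \tag{2}
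$$

We write $\mathbb P$ for the physical measure and $\mathbb Q$ for the reference measure under which $Y$ is a Wiener process (Lemma 13 in the Appendix).

The *coupling graph* joins $j\ne k$ when $(H_1)_{jk}\neq0$. Let $r_j$ be the graph distance from $0$ to $j$. Our assumptions are as follows.

**(A1)** The $l_j$ are distinct, and $\omega_j\neq0$ for $j\ge1$.

**(A2)** The coupling graph is connected, and

$$
e_j^*\big(\operatorname{ad}_{H_1}^{\,r_j}L\big)e_0\neq0\quad(j\ge1),\qquad\text{where }\operatorname{ad}_HX=[H,X].
$$

Put $R=\max_j r_j$ and $q=R!$. We measure the distance to the target by

$$
\nu(\rho)=\Big(\sum_{j\ge1}\rho_{jj}^{\,q/r_j}\Big)^{1/(2q)}\in[0,1].
$$

This function is smooth on $\Omega$ and vanishes only at $p$. For $\rho=\psi\psi^*$ it is comparable to $\max_{j\ge1}|\psi_j|^{1/r_j}$.

Given $K>0$ and $\alpha\in(0,1)$, set

$$
\kappa=K\nu^\alpha,\qquad \gamma=1-\alpha .
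$$

A control is *admissible* if $|u_t|\le\kappa(\rho_t)$. For $n=2$ this is the bound obeyed by the law of [1].

Let $\mathcal L_u$ be the generator of (1), and regard $\sigma$ as a vector field on $M$. We have

$$
d\rho_{jj}=2u\operatorname{Re}\big(\bar\psi_j(B\psi)_j\big)dt+2\rho_{jj}\big(l_j-\operatorname{tr}(L\rho)\big)dW .
$$

Since $|\psi_j|\le\nu^{r_j}$ and $|(B\psi)_j|\le C\nu^{r_j-1}$ for $j\ge1$, Itô's formula gives

$$
|\mathcal L_u\nu^{2q}|\le C\big(|u|\nu^{2q-1}+\nu^{2q}\big),\qquad|\sigma\nu^{2q}|\le C\nu^{2q}. \tag{3}
$$

Let $\tau=\inf\{t\ge0:\rho_t=p\}$. The following is the stochastic counterpart of the definition in [1].

**Definition 1.** A continuous feedback $u=k(\rho)$ with $k(p)=0$ makes $p$ *globally finite-time stable* if:

(i) the closed loop has a pathwise unique strong solution from every $x\in M$, so that $\rho_t=p$ for $t\ge\tau$;

(ii) the mean settling time $T(x)=\mathbb E_x\tau$ is finite and continuous on $M$;

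(iii) for every $r>0$, $\mathbb P_x(\sup_t\nu(\rho_t)\ge r)\to0$ as $x\to p$.

A fractional power alone does not produce exact arrival.

**Example 2.** Consider the closed two-level system of [1]. Let $z=a+ib$ be the non-target amplitude divided by the target amplitude. The closed loop of [1] reads

$$
\dot a=2b-u(1+a^2-b^2),\qquad \dot b=-2a-2uab,\qquad u=\frac{K\operatorname{sign}(a)|a|^\alpha}{(1+|z|^2)^{\alpha/2}}.
$$

Take the triangle $0\le a\le b\le\varepsilon$, with the origin removed and $\varepsilon$ small. On $a=0$ we have $\dot a>0$. On $a=b$ we have $\dot a-\dot b=4b-u(1-2b^2)<0$. Throughout the triangle, $-3b\le\dot b\le0$.

Solutions starting in the triangle therefore stay in it and satisfy $b(t)\ge b(0)e^{-3t}>0$. Thus the finite-time convergence asserted in [1, Section 4] does not hold. The proof there needs the factor $|\cos\phi|^{\alpha+1}$ to stay away from zero. The same phenomenon is known for oscillators with sublinear friction [19].

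### 2.2 A criterion for finite-time stability

Let $k$ be smooth on $\Omega$ with $|k|\le\kappa$. The closed loop has a unique strong solution up to $\tau$. Continuing it by $p$ gives a global solution, which we call the absorbed solution. Because $k$ need not be Lipschitz at $p$, we must prove that no other solution leaves $p$.

**Theorem 3.** *Suppose that for some $\theta>\gamma$ and $C_0>0$ the absorbed solutions satisfy*

$$
\mathbb E_x\int_0^\infty\nu(\rho_t)^\gamma dt\le C_0\,\nu(x)^\theta\qquad(x\in M). \tag{4}
$$

*Then $p$ is globally finite-time stable, and*

$$
T(x)\le\frac{C_0\theta}{\theta-\gamma}\,\nu(x)^{\theta-\gamma},\qquad \sup_x\mathbb P_x(\tau>t)\le Ce^{-ct}. \tag{5}
$$

**Proof.** *Uniqueness.* It suffices to show that any solution starting at $p$ stays there. Let $N_\varepsilon$ count the passages of $\nu$ from $0$ to $\varepsilon$ completed by time $t$. Apply Itô's formula to $\nu^{2q}$ during these passages, including a possible unfinished one. By (3),

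$$
\varepsilon^{2q}\,\mathbb EN_\varepsilon\le Ct\,\varepsilon^{2q-\gamma}.
$$

After each passage, the solution agrees with an absorbed solution until it returns to $p$. Hence (4) gives

$$
\mathbb E\int_0^t\nu^\gamma\mathbf 1_{\{\nu>\varepsilon\}}ds\le C_0\varepsilon^\theta\,\mathbb EN_\varepsilon\le Ct\,\varepsilon^{\theta-\gamma}.
$$

Letting $\varepsilon\to0$ shows that $\nu\equiv0$.

*Settling time.* Let $X_t$ be the continuous version of $\mathbb E_x[\int_t^\infty\nu^\gamma ds\mid\mathcal F^W_t]$. Then $X_t+\int_0^t\nu^\gamma ds$ is a martingale, and $0\le X_t\le C_0\nu(\rho_t)^\theta$ by the Markov property. With $b=1-\gamma/\theta$, Itô's formula and concavity give

$$
b\,\mathbb E_x\int_0^\tau\frac{\nu^\gamma\,dt}{(C_0\nu^\theta+\varepsilon)^{\gamma/\theta}}\le(X_0+\varepsilon)^b .
$$

Letting $\varepsilon\to0$ proves the first bound in (5). Thus $\mathbb P_x(\tau>2\sup T)\le1/2$ for all $x$, and the Markov property gives the second bound.

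*Stability.* Optional stopping and (3) give $r^{2q}\,\mathbb P_x(\sup_t\nu\ge r)\le\nu(x)^{2q}+CT(x)$, which proves (iii).

*Continuity.* At $p$ this follows from (5). Let $x_m\to x\neq p$, and drive all solutions by the same $W$. Let $\tau_\varepsilon$ be the first time at which the solution from $x$ has $\nu\le\varepsilon$. The coefficients are Lipschitz away from $p$, so the solutions converge in probability, uniformly on $[0,\tau_\varepsilon]$.

With probability tending to one, the solution from $x_m$ therefore has $0<\nu\le2\varepsilon$ at time $\tau_\varepsilon$. On that event both remaining settling times have conditional mean $O(\varepsilon^{\theta-\gamma})$. Hence the settling times converge in probability. By (5) they are uniformly integrable, so $T(x_m)\to T(x)$. ∎

## 3. Finite-time controller design

We assume (A1) and (A2) throughout this section.

### 3.1 Steering by stopping the measurement record

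Let $N$ be the part of $B$ that raises the graph distance: $N_{jk}=B_{jk}$ if $r_j=r_k+1$, and $N_{jk}=0$ otherwise. We first study an idealized system under $\mathbb Q$, with two kinds of operation.

- A *kick* takes no time and multiplies the state vector by $e^{N}$ or $e^{-N}$.
- A *wait* lasts until a stopping time and multiplies it by $e^{tA+yL}$. Here $t$ is the duration of the wait and $y$ is the increment of $Y$ during it.

A *program* is a finite sequence of operations, each chosen from the past of $Y$. We write $\Gamma$ for the product of its matrices. Put $E=\operatorname{span}(e_1,\dots,e_{n-1})$. Row $0$ of each of $A,L,N$ vanishes, so programs preserve $e_0+E$. Waits fix $e_0$.

We shall use the reflection principle in the form

$$
\mathbb Q\big(Y\text{ does not hit }a\text{ during }[0,t]\big)\le|a|/\sqrt t. \tag{6}
$$

**Lemma 4.** *There are $m\in\mathbb N$ and $c_0\in(0,1)$, depending only on $H_0,H_1,L$, with the following property. For all small $\delta>0$ and every $\xi\in E$ with $|\xi|\le\delta$, there is a program of at most $m$ operations which, with probability at least $1-\delta^{c_0}$, lasts at most $\delta^{c_0}$ and satisfies*

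$$
|\Gamma(e_0+\xi)-e_0|\le\delta^{R+1}.
$$

**Proof.** Call $v\in E$ *free* if there is $c\in(0,1]$ such that the following holds for all small $\delta$ and all real $a$ with $|a|\le\delta$. There is a program which, with probability at least $1-\delta^c$, lasts at most $\delta^c$ and satisfies

$$
\|\Gamma-I\|\le\delta^c,\qquad|\Gamma e_0-e_0-av|\le\delta^{1+c}. \tag{7}
$$

The program must depend measurably on $a$, and its number of operations must be bounded independently of $a$ and $\delta$. Constant factors in these bounds can be absorbed by decreasing $c$.

If (7) holds and $\xi=O(\delta)$, then

$$
\Gamma(e_0+\xi)=e_0+\xi+av+O(\delta^{1+c}). \tag{8}
$$

We say that the program *adds $av$*. Programs can be concatenated by the strong Markov property, so (8) shows that the free vectors form a real vector space. We prove in three steps that this space is $E$.

**Step 1. The vector $v_0=e^{-N}Le^Ne_0$ is free.** Kick by $e^N$, wait until the increment of $Y$ equals $a$, and kick by $e^{-N}$. By (6), the wait lasts at most $\delta^{3/2}$, except with probability at most $\delta^{1/4}$. Outside this exceptional event,

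$$
\Gamma=e^{-N}e^{tA+aL}e^N=I+a\,e^{-N}Le^N+O(\delta^{3/2}),
$$

which gives (7).

Each factor $N$ raises the graph distance by one, and so does each step of a path of length $r_j$ from $0$ to $j$. Therefore

$$
e_j^*v_0=\frac{(-1)^{r_j}}{r_j!}\,e_j^*(\operatorname{ad}_N^{\,r_j}L)e_0=\frac{i^{r_j}}{r_j!}\,e_j^*(\operatorname{ad}_{H_1}^{\,r_j}L)e_0 .
$$

By (A2), this is nonzero for every $j\ge1$.

**Step 2. If $v$ is free, so is $Lv$.** Let $c$ be an exponent for $v$. Put $b=c/4$ and $\Delta=\delta^{1-b}$, so that $\Delta^{1+c}\le\delta^{1+c/2}$.

Add $\Delta v$, using (7) with $\Delta$ in place of $\delta$. Then wait until the increment of $Y$ equals $a/\Delta$. Since $|a|/\Delta\le\delta^b$, this takes at most $\delta^{3b/2}$, except with probability at most $\delta^{b/4}$. The image of $e_0$ is now

$$
e_0+\Delta v+aLv+O(\delta^{1+b/2}).
$$

Finally add $-\Delta v$. By (8), the net displacement is $aLv+O(\delta^{1+b/2})$. All three factors differ from $I$ by at most a positive power of $\delta$, so $Lv$ is free.

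The $l_j$ are real and distinct, so each coordinate projection is a real polynomial in $L$. Steps 1 and 2 therefore give a nonzero free vector in each line $\mathbb Ce_j$, $j\ge1$.

**Step 3. If $v\in\mathbb Ce_j$ is free, so is $iv$.** With $b$ and $\Delta$ as above, add $\operatorname{sign}(a)\Delta v$ and wait for the fixed time $t=|a|/\Delta\le\delta^b$. The wait multiplies $v$ by $\mu e^{-i\omega_jt}$, where

$$
\mu=e^{-l_j^2t+l_jy}
$$

is real and known from the record. Except with probability at most $\delta^{b/3}$, we have $|y|\le\delta^{b/3}$, and hence $\mu=1+O(\delta^{b/3})$.

In that case add $-\operatorname{sign}(a)\mu\Delta v$, using (7) with $2\Delta$ in place of $\delta$. The net displacement is

$$
\operatorname{sign}(a)\mu\Delta(e^{-i\omega_jt}-1)v+O(\Delta^{1+c})=-i\omega_ja\,v+O(\delta^{1+b/3}).
$$

Again all factors differ from $I$ by at most a positive power of $\delta$. Since $\omega_j\neq0$, the vector $iv$ is free.

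Thus every vector of $E$ is free. Expand $\xi$ in a real orthonormal basis and subtract its components one after another. By (8), this replaces the bound $\delta$ on $|\xi|$ by $\delta^{1+c}$, for a fixed $c>0$. A fixed number of repetitions gives the bound $\delta^{R+1}$. The total duration and the total failure probability are at most a positive power of $\delta$. ∎

### 3.2 Realization by admissible controls

Since $\nu\le1$, increasing $\alpha$ only strengthens the constraint $|u|\le K\nu^\alpha$. We may therefore assume $\gamma\le c_0/4$. Define

$$
\theta=\gamma+\frac{c_0\gamma}{12(R+1)},\qquad\text{so that}\quad\gamma<\theta<\frac{c_0}{2} .
$$

**Lemma 5.** *There is $\nu_*\in(0,1)$ such that, from every $x$ with $0<\nu(x)\le\nu_*$, some admissible control and bounded stopping time $S$ satisfy $\nu(x)/2\le\nu(\rho_t)\le\nu(x)^{1/2}$ for $t\le S$, and*

$$
\mathbb E_x\Big[\int_0^S\nu^\gamma dt+\nu(\rho_S)^\theta\Big]<\nu(x)^\theta .
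$$

**Proof.** Write $\nu_0=\nu(x)$ and set

$$
\delta=\nu_0^{\gamma/(6R+6)},\qquad\varepsilon=2n\nu_0/\delta,\qquad h=\delta^{3R+3}.
$$

Then $\nu_0^\theta=\nu_0^\gamma\delta^{c_0/2}$. As $\nu_0\to0$, we have $\varepsilon=o(\nu_0^{1/2})$ and $\varepsilon=o(\delta^{R+1})$.

Normalize the initial vector in (2) so that its component $0$ equals $1$, and put $\chi_j=\varepsilon^{-r_j}\varphi_j$. For small $\nu_0$, the initial value is $\chi=e_0+\xi$ with $|\xi|\le\delta$. Moreover,

$$
d\chi=\big(A+\varepsilon^{-1}uB_\varepsilon\big)\chi\,dt+L\chi\circ dY,\qquad (B_\varepsilon)_{jk}=\varepsilon^{1+r_k-r_j}B_{jk},
$$

so $B_\varepsilon=N+O(\varepsilon)$.

Run the program of Lemma 4 for $\xi$. Use $u=0$ during waits, and replace each kick by a pulse $u=\pm\varepsilon/h$ of length $h$. The program ignores the increments of $Y$ during pulses. By the strong Markov property under $\mathbb Q$, its waits and decisions have the same joint law as in the idealized system.

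Let $\Phi_t$ be the propagator during a pulse, and let $y_t$ be the increment of $Y$ since the pulse began. Then $\Psi_t=e^{-tA-y_tL}\Phi_t$ solves the ordinary differential equation

$$
\dot\Psi=\pm h^{-1}e^{-tA-y_tL}B_\varepsilon e^{tA+y_tL}\,\Psi .
$$

By Doob's inequality, $\sup_{t\le h}|y_t|\le h^{1/3}$ except with probability at most $h^{1/3}$. When this bound holds, $\Phi_t$ is bounded and $\Phi_h=e^{\pm N}+O(\delta^{R+1})$. Similarly, the increment of $Y$ stays in $[-1,1]$ during the first $\delta^{c_0}$ units of time of a wait, except with probability at most $\delta^{c_0}$.

There are at most $m$ operations. Hence, with $\mathbb Q$-probability at least $1-C\delta^{c_0}$, the procedure ends before time $2\delta^{c_0}$, the vector $\chi$ stays bounded, and its final value is $e_0+O(\delta^{R+1})$. On this event component $0$ of $\chi$ remains $1+O(\varepsilon)$, because row $0$ of $B_\varepsilon$ is $O(\varepsilon)$. Consequently $\nu<C_1\varepsilon$ throughout, for a constant $C_1\geq1$, and at the end

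$$
\nu\le C\varepsilon\,\delta^{(R+1)/R}\le C\nu_0\delta^{1/R}<\nu_0/2 .
$$

Let $S$ be the exit time of $\nu$ from $(\nu_0/2,\,C_1\varepsilon)$, capped at $2\delta^{c_0}$. Set $u=0$ once $S$ is reached or the program has ended. This control is admissible for small $\nu_0$, because

$$
\varepsilon/h=2n\,\nu_0^\alpha\,\delta^{3R+2}\le K(\nu_0/2)^\alpha .
$$

On the event above, $\nu(\rho_S)=\nu_0/2$. By Lemma 13, $\mathbb P(\nu(\rho_S)\ne\nu_0/2)\le C\delta^{c_0/2}$. The expectation in the statement is therefore at most

$$
2\delta^{c_0}(C_1\varepsilon)^\gamma+(\nu_0/2)^\theta+C\delta^{c_0/2}(C_1\varepsilon)^\theta
\le\nu_0^\theta\big(C\delta^{c_0/2-\gamma}+2^{-\theta}+C\delta^{c_0/2-\theta}\big).
$$

The last factor is less than $1$ for small $\nu_0$. ∎

**Lemma 6.** *From every $x$ with $\nu(x)\ge\nu_*$, some admissible control reaches $\{\nu=\nu_*/2\}$ in bounded time with positive probability.*

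**Proof.** Consider deterministic piecewise constant controls with $|u|\le K(\nu_*/2)^\alpha$. They are admissible until the required set is reached, and we may switch them off at that time.

Suppose that $e_0^*\varphi_t=0$ almost surely for all such controls and all $t$. This remains true if $Y$ is given a deterministic piecewise constant drift $v$. Taking expectations, we find that all solutions of

$$
\dot\chi=(-iH_0-\tfrac12L^2+uB+vL)\chi
$$

with the given initial vector stay in $E$. The span of their values is a nonzero subspace of $E$. It is invariant under these flows, and hence under $B$ and $L$. By (A1) it is spanned by basis vectors, which contradicts connectedness.

Thus $e_0^*\varphi_t\neq0$ with positive probability for some control and some $t$. Now apply $u=0$ for a further time $s$. This fixes component $0$ and multiplies the modulus of component $j\ge1$ by $e^{-l_j^2s+l_jy}$. The event $|y|\le1$ has positive probability, so a sufficiently large $s$ proves the claim. ∎

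### 3.3 A continuous state feedback

Put $G=\min(\nu,\nu_*)^\theta$. By Lemmas 5 and 6, each $x\in\Omega$ has an admissible control, a bounded stopping time $S$ and a constant $c_x>0$ such that

$$
\mathbb E_x\Big[c_x\int_0^S\nu^\gamma dt+G(\rho_S)\Big]<G(x). \tag{9}
$$

Until time $S$ the path stays in a set $\{\nu_-\le\nu\le\nu_+\}$. If $\nu(x)\le\nu_*$, we take $c_x=1$, $\nu_-=\nu(x)/2$ and $\nu_+=\nu(x)^{1/2}$. Otherwise $G(x)=\max G$, and we take $\nu_-=\nu_*/2$, $\nu_+=1$ and $c_x$ small.

The controls in (9) have memory. We remove it by building a Lyapunov function.

**Lemma 7.** *There are a constant $c_1>0$, a locally finite cover of $\Omega$ by compact sets $D_i\subset\Omega$, polynomials $w_i$ and signs $s_i$ such that*

$$
U(x)=\min\{w_i(x):x\in D_i\}
$$

*has the following properties.*

*(a) $0<U<G$ on $\Omega$, and $w_i>G$ on $\partial D_i$.*

*(b) $\mathcal L_{s_i\kappa}w_i\le-c_1\nu^\gamma$ at every point of $D_i$ where $w_i=U$.*

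*(c) For $i\neq i'$, the difference $w_i-w_{i'}$ vanishes at none of the eigenstates $e_je_j^*$.*

**Proof.** Fix $x\in\Omega$ and put $D=\{\nu_-/2\le\nu\le2\nu_+\}$. Choose a smooth function $\tilde\kappa:M\to[0,K]$ equal to $\kappa$ on $D$, and write $\mathcal L_\pm=\mathcal L_{\pm\tilde\kappa}$. Choose a continuous function $\pi:M\to[0,1]$ that vanishes on $\{\nu_-\le\nu\le\nu_+\}$ and equals $1$ near $\partial D$. For $\Lambda>0$, set

$$
f=c_x\nu^\gamma+\Lambda\pi,\qquad g=G+\Lambda\pi .
$$

For $\beta\in(0,1]$ and $\lambda>0$, the system

$$
w_\pm=(\beta+\lambda-\mathcal L_\pm)^{-1}(f+\lambda w),\qquad w=\min(g,w_+,w_-) \tag{10}
$$

has a unique continuous solution, since it defines a contraction in $w$ with ratio $\lambda/(\beta+\lambda)$.

The function $w_\pm$ is the least value of

$$
\mathbb E\Big[\int_0^{S'}e^{-\beta t}f(\rho_t)\,dt+e^{-\beta S'}g(\rho_{S'})\Big]
$$

over the following strategies. The control is $s_t\tilde\kappa$, with initial sign $\pm$. Sign changes and stopping are allowed only at the jumps of an independent Poisson process of rate $\lambda$. To verify this, take the accumulated cost and add $e^{-\beta t}w_{s_t}(\rho_t)$ before stopping. By (10), the result is a bounded submartingale. It is a martingale when the minimizing alternative is chosen at every jump.

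We choose $\Lambda$, $\beta$ and $\lambda$ in this order.

*Choice of $\Lambda$.* There is $t_0\in(0,1]$ such that, from $\partial D$ and under any control bounded by $K$, the state stays in $\{\pi=1\}$ during $[0,t_0]$ with probability at least $1/2$. Every strategy from $\partial D$ therefore costs at least $\Lambda t_0/(2e)$. For large $\Lambda$,

$$
w_\pm>G\quad\text{on }\partial D. \tag{11}
$$

*Choice of $\beta$.* Where $w_s\le\min(w_{-s},G)$, we have $w_s=w\le1$, and (10) gives $\mathcal L_sw_s=\beta w_s-f$. For small $\beta$,

$$
\mathcal L_sw_s<-\tfrac12c_x\nu^\gamma\quad\text{on }D\cap\{w_s\le\min(w_{-s},G)\}. \tag{12}
$$

*Choice of $\lambda$.* Write the control in (9) as $a_t\tilde\kappa(\rho_t)$, with $|a_t|\le1$ and $a_t=0$ after $S$. At time $0$ and at each Poisson jump, choose $s_t$ opposite in sign to $J_t=\int_0^t(s_r-a_r)\,dr$, taking $s_t=1$ if $J_t=0$. On a bounded time interval, $|J|$ is at most twice the longest gap between jumps. Thus $\sup|J|\to0$ in $L^2$ as $\lambda\to\infty$.

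For every smooth $F$, integration by parts along the original trajectory gives

$$
\int_0^t(s_r-a_r)F(\rho_r)\,dr=J_tF(\rho_t)-\int_0^tJ_r\,dF(\rho_r)\longrightarrow0 .
$$

Apply this to the control vector field $F(\rho)=-i\tilde\kappa(\rho)[H_1,\rho]$. By Gronwall's lemma, the switched trajectories converge to the original one in $L^2$, uniformly on bounded intervals.

Stop at the first jump after $S$. Since $\pi$ vanishes along the original path up to $S$, inequality (9) gives, for large $\lambda$,

$$
\min\big(w_+(x),w_-(x)\big)<G(x). \tag{13}
$$

Also $w_\pm>0$ on $D$, since $f>0$ there.

By compactness, this positivity and (11)–(13) persist under small uniform changes of $w_\pm$ and $\mathcal L_\pm w_\pm$. By Lemma 15, we may therefore replace $w_\pm$ by polynomials. Inequality (13) holds on a neighbourhood of $x$ inside $D$.

Cover $\{\nu\ge\nu_*\}$, and each shell $\{2^{-j-1}\nu_*\le\nu\le2^{-j}\nu_*\}$, by finitely many such neighbourhoods of its own points. The corresponding sets $D$ are locally finite in $\Omega$, since $\nu_+\to0$ as $x\to p$. Only finitely many of the constants $c_x$ differ from $1$.

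List all the resulting triples $(D,w_\pm,\pm)$ as $(D_i,w_i,s_i)$. Then (a) and (b) follow from (11)–(13). Adding sufficiently small constants to the $w_i$, one after another, gives (c). ∎

By (a), $U$ is locally the minimum of finitely many of the $w_i$. Let $Z$ be the set where the minimizing index is not unique. It is closed in $\Omega$, and outside $Z$ the minimizing index $i(x)$ is locally constant. Our control law is

$$
k(x)=K\,\zeta(x)\,s_{i(x)}\,\nu(x)^\alpha,\qquad k(p)=0. \tag{14}
$$

Here $\zeta:\Omega\to[0,1]$ is smooth, vanishes near $Z$, and equals $1$ outside an open neighbourhood $O$ of $Z$, chosen in Section 4. Thus $k$ is smooth on $\Omega$ and continuous on $M$.

A deterministic trajectory could be trapped in $O$. The measurement noise prevents this.

**Lemma 8.** *Let $F$ be a polynomial that vanishes at no eigenstate. Then*

$$
\mathbb E_x\int_0^1\mathbf 1_{\{|F(\rho_t)|\le\varepsilon\}}\,dt\longrightarrow0\qquad(\varepsilon\to0),
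$$

*uniformly over $x\in M$ and over controls bounded by $K$.*

**Proof.** Suppose that the expectations stay above a positive number along a sequence of initial states, controls and numbers $\varepsilon\to0$. The coefficients of (1) are bounded, so a subsequence of the processes, together with their drift parts, converges in law.

The limit $\rho$ takes values in $M$. It is the sum of a Lipschitz process and a continuous martingale with bracket $\int\sigma(\rho)\otimes\sigma(\rho)\,dt$. Occupation times of closed sets are upper semicontinuous on path space. Hence the limit spends positive expected time in $\{F=0\}$.

By Lemma 14,

$$
\int_0^1\mathbf 1_{\{F(\rho_t)=0\}}\,(\sigma F)(\rho_t)^2\,dt=0 .
$$

The same holds with $\sigma^jF$ in place of $F$, for every $j$. Therefore there is a point $x\in M$ at which $\sigma^jF=0$ for all $j\ge0$.

The integral curve of $\sigma$ through $x$ is $s\mapsto e^{sL}xe^{sL}/\operatorname{tr}(e^{2sL}x)$. It is analytic, so $F$ vanishes along it. By (A1), it converges to an eigenstate as $s\to\infty$. This contradicts the assumption on $F$. ∎

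## 4. Analysis of finite-time stability

**Theorem 9.** *Consider (1) with $\eta=1$ and pure initial states, and assume (A1) and (A2). For every $K>0$ and $\alpha\in(0,1)$, there is a continuous feedback $k:M\to\mathbb R$, smooth on $\Omega$ and satisfying $|k|\le K\nu^\alpha$, that makes $p$ globally finite-time stable. Moreover, for some $C,c>0$,*

$$
\mathbb E_x\tau\le C\nu(x)^c,\qquad\mathbb P_x(\tau>t)\le Ce^{-ct}\qquad(x\in M,\ t\ge0).
$$

**Proof.** As in Section 3.2, we may assume $\gamma\le c_0/4$. We choose the set $O$ in (14) and then verify (4).

**Step 1. Choice of $O$.** Put $\Sigma_j=\{2^{-j-1}\le\nu\le2^{-j}\}$ for $j\ge0$. Only finitely many $D_i$ meet $\Sigma_j$. By Lemma 7(b), there are constants $C_j'$, independent of $O$ and $\zeta$, such that

$$
\mathcal L_kw_{i(x)}(x)\le-c_1\nu(x)^\gamma+\sum_jC_j'\,\mathbf 1_{O\cap\Sigma_j}(x)\qquad(x\in\Omega\setminus Z). \tag{15}
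$$

Since the coefficients of (1) are bounded, there are also constants $b_j>0$ such that

$$
\mathbb E_x\int_0^1\nu^\gamma dt\ge b_j\qquad(x\in\Sigma_j) \tag{16}
$$

for every control bounded by $K$. Choose $\varepsilon_j>0$ with $\sum_jC_j'\varepsilon_j/b_j\le c_1/2$.

The set $Z\cap\Sigma_j$ lies in the zero sets of finitely many differences $w_i-w_{i'}$. By Lemmas 7(c) and 8, it has an open neighbourhood $O_j$ such that

$$
\mathbb E_x\int_0^1\mathbf 1_{O_j}(\rho_t)\,dt\le\varepsilon_j \tag{17}
$$

for every initial state and every control bounded by $K$. The same lemmas show that the time spent in $Z$ is almost surely zero.

Set $O=\Omega\setminus\bigcup_j(\Sigma_j\setminus O_j)$. This is an open neighbourhood of $Z$, and $O\cap\Sigma_j\subset O_j$.

**Step 2. The integral estimate.** For the absorbed solution from $x\in\Omega$, put

$$
I(t)=\mathbb E_x\int_0^t\nu^\gamma ds .
$$

Apply Lemma 14 locally to $U(\rho_t)$, stopping when $\nu$ reaches a small level, and then let this level tend to zero. Since $U\ge0$, inequality (15) gives

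$$
c_1I(t)\le U(x)+\sum_jC_j'\,\mathbb E_x\int_0^t\mathbf 1_{O\cap\Sigma_j}(\rho_s)\,ds .
$$

Fix $j$. Let $S_1$ be the first visit to $\Sigma_j$, and let $S_{l+1}$ be the first visit at or after $S_l+1$. The intervals $[S_l,S_l+1)$ are disjoint and contain all visits to $\Sigma_j$. The strong Markov property, (17) and (16) give

$$
\mathbb E_x\int_0^t\mathbf 1_{O\cap\Sigma_j}(\rho_s)\,ds\le\varepsilon_j\sum_l\mathbb P_x(S_l\le t)\le\frac{\varepsilon_j}{b_j}\,I(t+1).
$$

Hence

$$
I(t)\le\frac{U(x)}{c_1}+\frac12 I(t+1).
$$

Because $I(t+1)\le I(t)+1$, the function $I$ is bounded. Letting $t\to\infty$ yields

$$
I(\infty)\le\frac{2U(x)}{c_1}\le\frac{2}{c_1}\,\nu(x)^\theta .
$$

This is (4), and Theorem 3 completes the proof. ∎

## 5. Examples and obstructions

**Example 10.** Fix any connected coupling graph. The expression in (A2) is a polynomial in the couplings and the $l_k$. Its coefficient of $l_j$ is $(-1)^{r_j}(H_1^{r_j})_{j0}$, which is nonzero when the couplings are positive. Thus (A1) and (A2) fail only on a proper real algebraic subset of the parameters.

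If the target is coupled to every level, (A2) follows from (A1). In particular, Theorem 9 applies to the two-level system of [1] with $L=\mu H_0$, for any real $\mu\neq0$.

By a *ladder* we mean that $H_1$ is tridiagonal, with zero diagonal and nonzero neighbouring couplings. For a ladder, (A2) says that the finite differences of the measured values do not vanish:

$$
\sum_{k=0}^j(-1)^k\binom jk l_k\neq0\qquad(1\le j\le n-1).
$$

For instance, $l_k=\mu(2^k-1)$ with $\mu\ne0$ satisfies this in every dimension.

The next result shows that purity, unit efficiency and an exponent $\alpha<1$ are all necessary.

**Proposition 11.** *Assume (A1), a connected coupling graph, a bounded control and $\rho_0\neq p$. Then $\tau=\infty$ almost surely in each of the following cases: $\rho_0$ is mixed; $\eta<1$; or $|u_t|\le K\nu(\rho_t)$.*

**Proof.** Let $\Phi$ be the invertible solution of

$$
d\Phi=(-iH_0-iuH_1-\tfrac12L^2)\Phi\,dt+\sqrt\eta\,L\Phi\,dY,\qquad\Phi_0=I.
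$$

By Itô's formula, $\rho_t$ is proportional to $\Phi_tX_t\Phi_t^*$, where

$$
\dot X=(1-\eta)\tilde LX\tilde L^*,\qquad \tilde L=\Phi^{-1}L\Phi,\qquad X_0=\rho_0 .
$$

The positive semidefinite matrices $X_t$ are nondecreasing. If $\tau<\infty$, they therefore have the same one-dimensional range for all $t\le\tau$. In particular, $\rho_0$ is pure.

If also $\eta<1$, this range is invariant under $\tilde L_t$. Then $\rho_t$ is an eigenstate of $L$ for every $t\le\tau$. Continuity forces $\rho_0=p$, a contradiction.

In the remaining case the state is pure, $\eta=1$ and $|u|\le K\nu$. By (3), $\log\nu$ has bounded drift and diffusion coefficients, so it stays finite. ∎

The commutator condition cannot be replaced by connectedness alone.

**Proposition 12.** *Consider a ladder with $n\ge3$, $l_2=2l_1$ and $A_{22}\neq2A_{11}$. For every $K>0$ there are $t_0>0$ and pure states arbitrarily close to $p$ from which $\mathbb P(\tau>t_0)\ge1/2$ under every control bounded by $K$. Hence no feedback satisfies Definition 1.*

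**Proof.** Use the coordinates $z_j=e_j^*\varphi/e_0^*\varphi$, rescaled by constants so that $B_{10}=1$ and $B_{21}=2$. Put

$$
w=\frac{z_2-z_1^2}{A_{22}-2A_{11}},\qquad\xi=(w,z_3,\dots,z_{n-1}).
$$

While $|z|\le1$, equation (2) gives

$$
\begin{aligned}
dw&=\big(z_1^2+O(|\xi|+|z_1|^3)\big)dt+l_2w\circ dY,\\
dz_j&=O(|\xi|+|z_1|^2)\,dt+l_jz_j\circ dY\qquad(j\ge3),\\
d\operatorname{Im}z_1&=O(|z_1|+|\xi|)\,dt+l_1\operatorname{Im}z_1\circ dY .
\end{aligned}
$$

Start from $w=\delta>0$ and $z_j=0$ for $j\neq2$. Suppose that $\tau\le\varepsilon$, and that $|z|\le\varepsilon$ and $|Y|\le1$ on $[0,\tau]$. Put $J=\delta+\int_0^\tau|z_1|^2dt$.

Multiplication by the real factors $e^{-l_jY}$ removes the noise terms. Gronwall's lemma then gives $|\xi|\le CJ$, and the Cauchy–Schwarz inequality gives $|\operatorname{Im}z_1|\le C\sqrt{\varepsilon J}$. Since $\operatorname{Re}z_1^2=|z_1|^2-2(\operatorname{Im}z_1)^2$, we obtain

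$$
e^{-l_2Y_\tau}\operatorname{Re}w_\tau\ge cJ-C\varepsilon J>0
$$

for a small $\varepsilon$ independent of $\delta$ and $u$. This contradicts $w_\tau=0$.

Finally, choose $t_0\le\varepsilon$ so small that, for all small $\delta$ and all controls bounded by $K$, the bounds $|z|\le\varepsilon$ and $|Y|\le1$ hold on $[0,t_0]$ with probability at least $1/2$. On that event $\tau>t_0$. A continuous feedback is bounded, so its mean settling time cannot tend to $0$ at $p$. ∎

Under (A1), $l_2=2l_1$ implies $\operatorname{Re}(A_{22}-2A_{11})=-2l_1^2\neq0$. Therefore a three-level ladder satisfying (A1) is globally finite-time stabilizable **if and only if** $l_0-2l_1+l_2\neq0$.

The standard spin-$J$ model with $J\ge1$, $L=F_z$, $H_1=F_y$ and an extreme target level is one of the exceptional cases. Proposition 12 also applies to closed ladders, where $L=0$, when $\omega_2\neq2\omega_1$. A generic measurement thus removes a local obstruction as well as the topological one.

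## 6. Conclusion

For pure states under perfect non-demolition measurement, and under the generic conditions (A1) and (A2), one continuous feedback of arbitrarily small amplitude achieves global finite-time stabilization in every dimension. The measurement supplies the missing control directions near the target and prevents trapping away from it. Mixed initial states and imperfect detection rule out exact arrival, and equally spaced ladders show that a condition beyond connectedness is needed.

We have not determined the exact criterion for all non-generic systems, nor whether equally spaced ladders admit exact arrival with a discontinuous mean settling time. Explicit control laws with useful constants also remain to be found.

## Appendix: Facts from stochastic calculus

**Lemma 13** (linear filtering equation and Girsanov's theorem; see [20]). *Let $Y$ be a Wiener process under $\mathbb Q$, let $u$ be bounded and progressively measurable, and let $\varphi$ be a nonzero solution of (2). On each interval $[0,t]$, the density $|\varphi(t)|^2/|\varphi(0)|^2$ defines an equivalent measure $\mathbb P$ under which $\rho=\varphi\varphi^*/|\varphi|^2$ and $Y$ solve (1) with $\eta=1$. This density is the stochastic exponential of $\int2\operatorname{tr}(L\rho)\,dY$. Consequently, $\mathbb P(\mathcal A)\le e^{2\|L\|^2t}\,\mathbb Q(\mathcal A)^{1/2}$ for $\mathcal A\in\mathcal F_t$.*

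**Lemma 14** (occupation formula and Tanaka's formula; [21, Chapter VI]). *A continuous real semimartingale $X$ satisfies $\int\mathbf 1_{\{X=0\}}\,d\langle X\rangle=0$. For finitely many continuous semimartingales $X^i$, let $i(t)$ be the least minimizing index at time $t$. Then*

$$
\min_iX^i_t-\sum_i\int_0^t\mathbf 1_{\{i(s)=i\}}\,dX^i_s
$$

*is nonincreasing.*

**Lemma 15** ([22, Chapter 4] and [23, Chapter 1, Proposition 3.3]). *A stochastic differential equation with smooth coefficients on the compact manifold $M$ defines a Feller semigroup that preserves $C^\infty(M)$. Hence $C^\infty(M)$ is a core for its generator $\mathcal L$. Since polynomials are dense in $C^2(M)$, every $w$ in the domain of $\mathcal L$ is a uniform limit of polynomials $w_m$ with $\mathcal Lw_m\to\mathcal Lw$ uniformly.*
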